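# The Sharp Angle Condition for Crouzeix–Raviart Approximation of Dirichlet Boundary Control Problems with Piecewise Constant Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained Dirichlet boundary control of the Laplace equation on a convex polygon, discretized with Crouzeix–Raviart states and piecewise constant controls. The triangles have diameter at most $h$ and angles at most $\pi-\delta$, and small angles are unrestricted. We prove that the method converges for every square integrable target if $h=o(\delta^3)$. On the unit square no weaker relation between $h$ and $\delta$ guarantees convergence, although the Poisson problem needs only $h=o(\delta)$. If $\delta^3=o(h)$, there are meshes of the square, with circumradii tending to zero, on which the discrete controls tend to zero for every target. For $H^1$ targets with nonzero optimal control on the square, the worst-case sum of the control and state errors has exact order $\min\{1,h^{1/2}\delta^{-3/2}\}$ for small $h$ and $\delta$.

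## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. Given $y_d\in L_2(\Omega)$, $\alpha>0$ and real numbers $u_a<0<u_b$, we minimize
$$J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds \tag{1.1}$$
over $u\in U_{ad}=\{u\in L_2(\Gamma):u_a\le u\le u_b\}$, subject to
$$-\Delta y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{1.2}$$
The state equation is understood in the ultra weak sense.

Conforming linear elements for this problem were analyzed in [8, 14]. For regular targets and quasi-uniform meshes, [2] proves every order below $\min\{1,\pi/\omega-1/2\}$, where $\omega$ is the largest angle of $\Omega$. Boundary concentrated meshes are treated in [17], and polyhedra in [16]. Chowdhury and Shallu [9] combine Crouzeix–Raviart (CR) states with piecewise constant controls and state the bound $O(h^{1/2-\epsilon})$ for the control. All these works bound the angles of the mesh from below.

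For the Poisson problem that assumption is unnecessary. For $h,\delta\in(0,1]$, let $\mathbb T(h,\delta)$ be the set of conforming triangulations of $\Omega$ with all diameters at most $h$ and all angles at most $\pi-\delta$. A fixed $\delta$ is the maximum angle condition [4, 1]. More generally, the CR energy error is bounded by a multiple of the largest circumradius [12], hence of $h/\delta$. Oswald [15] gives lower bounds on distorted meshes.

We determine how far the angle assumption of [9] can be relaxed. The answer differs from that for the Poisson problem.

- If $h=o(\delta^3)$, controls and states converge on every convex polygon for every $y_d\in L_2(\Omega)$. If $y_d\in H^1(\Omega)$ and $\omega<2\pi/3$, both errors are $O(h^{1/2}\delta^{-3/2})$ (Theorem 5.1).
- On the unit square, the condition $h=o(\delta^3)$ is also necessary for the controls to converge for all targets and all meshes in $\mathbb T(h,\delta)$ (Corollary 5.3). For each $H^1$ target with nonzero optimal control, suitable meshes give a state error of order $\min\{1,h^{1/2}\delta^{-3/2}\}$ (Theorem 5.2(a)).
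- If $\delta^3=o(h)$, then on these meshes the discrete controls tend to zero and the discrete states tend to the harmonic function nearest to $y_d$ (Theorem 5.2(c)). The control cost and the control bounds both disappear in the limit.

The upper bound rests on a weighted inverse inequality for discrete harmonic functions. For the lower bound, a self-similar mesh amplifies tiny boundary values into an oscillation near $\Gamma$. A layer of flat triangles then converts this oscillation into a harmonic function of order one.

Several tools come from earlier work. The reference element argument of Lemma 3.1 follows [1]. The conjugacy between CR and conforming functions comes from the discrete Helmholtz decomposition [3]. Distance-weighted gradient bounds for conforming discrete harmonic functions appear in [16]. The zigzag pattern is the Schwarz lantern of [4, 15], and the rigidity of bands of flat triangles is studied in [13]. No estimate from [9] is used.

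Section 2 collects facts on the continuous problem, and Section 3 introduces the discretization. Section 4 contains the inverse inequality and the construction of the meshes. The main results are proved in Section 5.

## 2 Continuous Problem

We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L_2(\Omega)$ and $L_2(\Gamma)$. The norm of $L_2(A)$ is $\|\cdot\|_A$, and $\|\cdot\|=\|\cdot\|_\Omega$. Let $d(x)=\operatorname{dist}(x,\Gamma)$, $X=H^2(\Omega)\cap H_0^1(\Omega)$ and $\operatorname{curl}\phi=(\partial_2\phi,-\partial_1\phi)$. Constants $c,C>0$ may depend on the data of (1.1), but never on the mesh, $h$ or $\delta$.

### 2.1 Optimality System

For $\psi\in L_2(\Omega)$, let $G\psi\in X$ solve $-\Delta G\psi=\psi$. By [11] and [7, Lemma A.2],
$$\|G\psi\|_{H^2(\Omega)}+\|\partial_nG\psi\|_{H^{1/2}(\Gamma)}\le C\|\psi\|.$$
The ultra weak solution $Su$ of (1.2) is defined by
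$$(Su,\psi)=-\langle u,\partial_nG\psi\rangle\qquad\forall\,\psi\in L_2(\Omega). \tag{2.1}$$
Let $\bar u$ be the optimal control, and put $\bar y=S\bar u$, $f=\bar y-y_d$ and $p=Gf$. Then [8, 2]
$$\langle\alpha\bar u-\partial_np,u-\bar u\rangle\ge0\qquad\forall\,u\in U_{ad}. \tag{2.2}$$
Equivalently, $\bar u=P_{[u_a,u_b]}(\partial_np/\alpha)$, where $P_{[u_a,u_b]}$ is the pointwise projection.

### 2.2 Regularity and Density

The projection formula gives $\bar u\in H^{1/2}(\Gamma)$, so $\bar y\in H^1(\Omega)$. We shall use the condition
$$\|\nabla^2z\|^2_{\{d<s\}}\le C_z\,s\qquad\forall\,s>0. \tag{2.3}$$

**Lemma 2.1.** *The functions $z\in X$ satisfying (2.3) are dense in $X$. If $y_d\in H^1(\Omega)$ and $\omega<2\pi/3$, then $p$ satisfies (2.3).*

*Proof.* The functions $z=G\psi$ with $\psi\in C_c^\infty(\Omega)$ are dense in $X$ and smooth away from the corners. At distance $r$ from a corner, $|\nabla^iz|\le C_zr^{\lambda-i}$ for $i\le2$, with some $\lambda>1$. Cutting $z$ off within distance $\epsilon$ of the corners therefore changes it by $O(\epsilon^{\lambda-1})$ in $H^2(\Omega)$ and makes its Hessian bounded.

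Under the additional assumptions, $f\in H^1(\Omega)$ and $\pi/\omega-1>1/2$. The shift theorem [10] gives $p\in H^{2+\sigma}(\Omega)$ for some $\sigma>1/2$. The trace theorem on the curves $\{d=s\}$ yields (2.3). ∎

Let $\mathcal H$ be the space of harmonic functions in $L_2(\Omega)$, and let $\Pi$ be the orthogonal projection onto it. Let $\mathcal D$ be the span of the tangential derivatives $\chi'$, where $\chi$ is smooth and compactly supported in an open side of $\Gamma$.

**Lemma 2.2.** *(a) If $\bar u\ne0$, then $(f,S\chi')\neq0$ for some such $\chi$.*

*(b) If $\psi\in\mathcal H$ and $\partial_nG\psi=0$, then $\psi=0$.*

*(c) $S\mathcal D$ is dense in $\mathcal H$.*

*Proof.* Let $\psi\perp S\mathcal D$ and $z=G\psi$. By (2.1), $\nabla z=(\partial_nz)n$ is constant on each side. This trace lies in $H^{1/2}(\Gamma)^2$, so it has no jumps. It is thus one vector normal to all sides, and $\partial_nz=0$. Taking $\psi=f$ proves (a).

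In (b) we have $G\psi\in H_0^2(\Omega)$, so $\|\psi\|^2=-(\psi,\Delta G\psi)=0$. The two arguments together give (c). ∎

## 3 Discretization

### 3.1 Preliminaries

Let $\mathcal T_h\in\mathbb T(h,\delta)$. We use the following notation.

- $h_T$ and $\theta_T$ are the diameter and the largest angle of $T$. Note that $\sin\theta_T\ge\delta/2$.
- $R=h/\delta$. This bounds every circumradius $h_T/(2\sin\theta_T)$.
- $\partial_\tau$ is the derivative on $T$ along its longest edge, and $m_e$ is the midpoint of the edge $e$.
- $V_h$ is the space of piecewise affine functions that are continuous at the midpoints. Its subspace $V_h^0$ consists of those vanishing at the boundary midpoints.
- $U_h$ is the space of piecewise constants on $\Gamma$, with $L_2$ projection $P_0$. For $v\in V_h$, the function $v_\Gamma\in U_h$ takes the boundary midpoint values of $v$.
- $a_{pw}(v,w)=\sum_T\int_T\nabla v\cdot\nabla w$ and $\|v\|_h^2=a_{pw}(v,v)$. Gradients of CR functions are taken elementwise.

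The interpolant $I_{CR}:H^1(\Omega)\to V_h$ preserves edge means. Hence $\nabla I_{CR}z$ is the elementwise mean of $\nabla z$. For $z\in X$ and $v\in V_h$, integration by parts gives
$$(-\Delta z,v)+\langle\partial_nz,v_\Gamma\rangle=a_{pw}(I_{CR}z,v)-\mathcal C(z,v), \tag{3.1}$$
where $\mathcal C=\sum_T\mathcal C_T$ and $\mathcal C_T(z,v)=\sum_{e\subset\partial T}\int_e\partial_nz\,(v-v(m_e))\,ds$.

**Lemma 3.1.** *With an absolute constant $C$,*
$$|\mathcal C_T(z,v)|\le Ch_T\big(\delta^{-1}\|\partial_\tau v\|_T+\|\nabla v\|_T\big)\|\nabla^2z\|_T .$$
*In particular, $|\mathcal C(z,v)|\le CR\|\nabla^2z\|\,\|v\|_h$.*

*Proof.* Let $h_1\tau_1$ and $h_2\tau_2$, with $|\tau_i|=1$, be the edge vectors at the largest angle. Write $\nabla z=\sigma_1\tau_1+\sigma_2\tau_2$, so that $|\nabla\sigma_i|\le|\nabla^2z|/\sin\theta_T$. Map these two edges to the legs of the unit triangle $\hat T$. Then
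$$\mathcal C_T=2|T|\sum_{i,k=1}^2\frac{h_k}{h_i}\,\partial_{\tau_k}v\;c_{ik}(\hat\sigma_i),\qquad c_{ik}(\phi)=\sum_{\hat e}\int_{\hat e}\phi\,\hat n_i\,\big(\hat x_k-\hat x_k(m_{\hat e})\big)\,d\hat s .$$
Each $c_{ii}$ is bounded on $H^1(\hat T)$ and vanishes on constants. For $i\ne k$, the divergence theorem gives $c_{ik}(\phi)=\int_{\hat T}(\hat x_k-\frac12)\partial_i\phi$, which supplies a factor $h_i$. Scaling back,
$$|\mathcal C_T|\le Ch_T\sum_{i,k}\|\partial_{\tau_k}v\|_T\|\nabla\sigma_i\|_T .$$
By the law of sines, no angle of $T$ has a sine larger than $\sin\theta_T$. Therefore $|\partial_{\tau_k}v|\le|\partial_\tau v|+\sin\theta_T|\nabla v|$, and the claim follows. ∎

### 3.2 Discrete Control Problem

We call $w\in V_h$ *discrete harmonic* if $a_{pw}(w,v)=0$ for all $v\in V_h^0$. For $u_h\in U_h$, let $S_hu_h$ be the discrete harmonic function with boundary midpoint values $u_h$. It minimizes $\|\cdot\|_h$ among the functions with these values.

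The method of [9] minimizes $J(S_hu_h,u_h)$ over $U_{h,ad}=U_h\cap U_{ad}$. The unique minimizer $\bar u_h$ and its state $\bar y_h=S_h\bar u_h$ satisfy
$$(\bar y_h-y_d,S_hu_h-\bar y_h)+\alpha\langle\bar u_h,u_h-\bar u_h\rangle\ge0\qquad\forall\,u_h\in U_{h,ad}. \tag{3.2}$$
Comparison with the zero control gives $\|\bar y_h-y_d\|\le\|y_d\|$.

From (2.1), (3.1) and Lemma 3.1 we obtain
$$\|Su_h-S_hu_h\|\le CR\,\|S_hu_h\|_h\qquad\forall\,u_h\in U_h. \tag{3.3}$$
Put $y_h^*=S_hP_0\bar u$. Then $\|y_h^*\|_h\le\|I_{CR}\bar y\|_h\le\|\nabla\bar y\|$. The bound $\|\phi-P_0\phi\|_\Gamma\le Ch^{1/2}\|\phi\|_{H^{1/2}(\Gamma)}$ and (2.1) give $\|S(\bar u-P_0\bar u)\|\le Ch$. Consequently
$$\|\bar y-y_h^*\|\le CR. \tag{3.4}$$

## 4 Auxiliary Results

### 4.1 A Weighted Inverse Inequality

**Theorem 4.1.** *Let $w$ be discrete harmonic on $\mathcal T_h\in\mathbb T(h,\delta)$, and let $d_T=\max_Td$. Then*
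$$\sum_T(d_T+h_T)^2\|\nabla w\|_T^2\le C\delta^{-2}\|w\|^2, \tag{4.1}$$
*and for every $z\in X$,*
$$|\mathcal C(z,w)|\le C\delta^{-1}\big\|\min\{1,R/d\}\nabla^2z\big\|\,\|w\|. \tag{4.2}$$

*Proof.* Define $v\in V_h^0$ by $v(m_e)=d(m_e)^2w(m_e)$. Let $m_T$ be the midpoint of the longest edge of $T$. The segments from $m_T$ to the other two midpoints enclose the angle $\theta_T$. Along them, the affine function $v-d(m_T)^2w$ has slopes at most $2d_T\|w\|_{L_\infty(T)}$. Therefore
$$\|\nabla(v-d(m_T)^2w)\|_T\le C\delta^{-1}d_T\|w\|_T .$$
Put $A^2=\sum_Td_T^2\|\nabla w\|_T^2$. The equation $a_{pw}(w,v)=0$ gives
$$\sum_Td(m_T)^2\|\nabla w\|_T^2\le C\delta^{-1}A\|w\|.$$
Let $t_T$ be the height of $T$ over its longest edge. Since $d$ is concave and nonnegative, $d_T\le2d(m_T)+t_T$. Also $t_T\|\nabla w\|_T\le C\|w\|_T$. Hence $A^2\le C\delta^{-1}A\|w\|+C\|w\|^2$, and so $A\le C\delta^{-1}\|w\|$.

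Testing with the basis function of an interior edge shows that $\nabla w$ has continuous normal components. Thus $\nabla w=\operatorname{curl}U$ for a continuous piecewise affine $U$ of mean zero. The weighted Poincaré inequality for Lipschitz domains [5] states that $\|U\|\le C\|d\,\nabla U\|$, so $\|U\|\le CA$. Since $|\nabla w|^2=|\partial_\tau w|^2+|\partial_\tau U|^2$, we have
$$h_T\|\nabla w\|_T\le C(\|w\|_T+\|U\|_T).$$
This proves (4.1).

For (4.2) we apply Lemma 3.1. Where $d_T\le R$, we use $h_T\|\partial_\tau w\|_T\le C\|w\|_T$ and (4.1). Where $d_T>R$, we use $|\mathcal C_T|\le Cd_T\|\nabla w\|_T\,\|(R/d_T)\nabla^2z\|_T$ and (4.1). ∎

### 4.2 Amplification of Boundary Values

A *cell* is a triangle $N\subset\{x_2\ge0\}$ with its base on $\{x_2=0\}$, together with a conforming triangulation in which each of the two upper sides is a single edge. We denote the midpoints of the left and right upper sides by $m_l$ and $m_r$.

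Let $V(N)$ be the CR space of the cell. The values at the midpoints of the base edges are called *base values*, and $V^b(N)$ is the subspace where they vanish. We call $W\in V(N)$ *insulated* if $a_{pw}(W,v)=0$ for all $v\in V^b(N)$. Each choice of base values determines exactly one insulated function.

Let $\mathcal P(N)$ be the space of continuous piecewise affine functions vanishing on the upper sides. Let $\phi_N$ minimize the Dirichlet integral over $x_2+\mathcal P(N)$.

If $W$ is insulated, then $\nabla W$ has continuous normal components, and these vanish on the upper sides. So $\nabla W=\operatorname{curl}U$ with $U\in\mathcal P(N)$. For continuous piecewise affine $\phi$, integration by parts gives $\int_N\nabla U\cdot\nabla\phi=\oint_{\partial N}W\,d\phi$. The left side is zero for $\phi=x_1$ and for $\phi=\phi_N$. Thus
$$\oint_{\partial N}W\,dx_1=0,\qquad\oint_{\partial N}W\,d\phi_N=0. \tag{4.3}$$
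On the triangle $K$ with vertices $(0,0),(1,0),(0,1)$, these identities read
$$W(m_r)=\int_0^1W(x_1,0)\,dx_1,\qquad W(m_l)-W(m_r)=\int_0^1(W\partial_1\phi_K)(x_1,0)\,dx_1. \tag{4.4}$$

**Lemma 4.2.** *Let $Q$ be a simple polygon, possibly with straight angles. Let $v$ be Lipschitz on $\overline Q$ and affine on each side. Then $v$ is an $H^1(Q)$ limit of continuous piecewise affine functions with the same trace, on triangulations whose boundary edges are exactly the sides of $Q$.*

*Proof.* Triangulate $Q$ and subtract the nodal interpolant from $v$. The difference lies in $H_0^1(Q)$, so uniform refinement gives approximations with the correct trace. It remains to remove the additional boundary vertices.

Move those on each side perpendicularly into $Q$, onto a flat parabolic arc through the endpoints of the side, and keep their nodal values. Triangulate the resulting thin convex gap by diagonals. On the gap, the new function is the affine extension of the trace that is constant in the normal direction. The change in $H^1(Q)$ tends to zero with the displacement. ∎

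**Lemma 4.3.** *There is a cell triangulation $\mathcal G$ of $K$ containing disjoint triangles $K_j=F_j+sK$, with $F_j$ on the base, that has the following property. However the $K_j$ are further triangulated as cells, the minimizer $\phi_K$ on the resulting mesh satisfies*
$$\sum_j|\gamma_j|\ge2,\qquad\gamma_j=\phi_K\big(F_j+(0,s)\big)-\phi_K(F_j).$$

*Proof.* *Step 1: the continuous minimizer.* Let $Y$ be the space of $H^1(K)$ functions vanishing on the upper sides. Let $\phi_*$ minimize the Dirichlet integral over $x_2+Y$.

The trace of $\phi_*$ on the base is not affine. Otherwise it would vanish, because $H^{1/2}$ traces have no jumps. Then $\phi_*=x_2$, which violates the natural boundary condition. Hence there is $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and
$$c_*=\int_0^1\phi_*(x_1,0)\varphi''(x_1)\,dx_1\ne0.$$

*Step 2: a chain of triangles.* For large $n$, put $b=n^{-3}$ and $s=n^{1/4}b^2$. For $1\le j\le n-1$, define
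$$O_j=(\tfrac jn,\,s+b^3),\quad B_j=(\tfrac jn+b,\,s),\quad A_j=(\tfrac jn+b,\,s-b^3),\quad F_j=(\tfrac jn+b,\,0).$$
The chain consists of the triangles $K_j=F_j+sK$ and $O_jA_jB_j$, together with
$$T_j=O_jB_jO_{j+1},\qquad T_j'=B_jO_{j+1}A_{j+1}\qquad(1\le j\le n-2).$$
Their interiors are disjoint, and $A_j$ is a hanging node on the vertical side of $K_j$. The rest of $K$ consists of one simple polygon above the chain and one quadrilateral below each $T_j'$. The areas of $T_j$ and $T_j'$ are at least $b^3/(2n)$.

*Step 3: approximation.* We construct Lipschitz functions $v_n\in x_2+Y$ that are affine on each triangle of the chain and converge to $\phi_*$ in $H^1(K)$. By density and a diagonal argument, it suffices to approximate $x_2+v$, where $v$ is smooth and vanishes near the upper sides. Extend $v$ by zero across those sides.

Let $I_n$ be linear interpolation in $x_1$ at the points $j/n$. Let $\kappa_j=O(1/n)$ be the jump of the slope of $I_nv(\cdot,0)$ at $j/n$. In the coordinates $\xi=x_1-j/n$ and $\eta=s+b^3-x_2$, put
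$$\Xi_j=\begin{cases}\min\{\xi_+,(b^{-2}\eta-\xi)_+\}+b^{-2}(\eta-2b^3+\xi-b)_+,&\xi\le b,\\[2pt] b^{-2}(\eta-b^3-\xi+b)_+,&\xi\ge b.\end{cases}$$
The two formulas agree at $\xi=b$. The function $\Xi_j$ equals $\xi_+$ on $T_{j-1}'$, is affine on $O_jA_jB_j$ and on $K_j$, and vanishes on the other triangles of the chain. Therefore
$$v_n=x_2+(I_nv)\big(x_1,(x_2-s-b^3)_+\big)-\sum_j\kappa_j\Xi_j$$
is affine on each triangle of the chain.

The $\Xi_j$ have disjoint supports in $K$. The gradient of $\Xi_j$ is $O(b^{-2})$ on a set of area $O(b^4+s^2)$ and at most one elsewhere. Hence $\|\nabla\sum_j\kappa_j\Xi_j\|_K^2=O(n^{-1/2})$, and $v_n\to x_2+v$ in $H^1(K)$.

Now fill the rest of $K$ by Lemma 4.2, with an $H^1$ error below $1/n$, treating the breakpoints of $v_n$ on the base as vertices. Then move each $A_j$ to the left by a distance $r\le sb^6$, keep its nodal value, and add the triangle $B_jA_jF_j$. On the new triangle the function is independent of $x_1$. For small $r$ we obtain a conforming cell triangulation $\mathcal G_n$, at the cost of a further error below $1/n$.

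Let $\phi$ be the discrete minimizer after any further triangulation of the $K_j$ as cells. By Céa's lemma, $\phi\to\phi_*$ in $H^1(K)$ as $n\to\infty$, uniformly over these triangulations. Also $\|\nabla\phi\|_K\le1$.

*Step 4: the lower bound.* Let $\pi_j=n(\phi(O_{j+1})-\phi(O_j))$, which is $\partial_1\phi$ on $T_j$. Let $\beta_j$ be the sum of the values of $|\nabla\phi|$ on $T_j$ and $T_j'$. The common edge of these triangles has slope $O(nb^3)$, so $\partial_1\phi=\pi_j+O(nb^3\beta_j)$ on $T_j'$. It follows that
$$\phi(B_j)=\phi(O_j)+b\pi_j+O(b^3\beta_j),\qquad\phi(A_j)=\phi(O_j)+b\pi_{j-1}+O(b^3\beta_{j-1}).$$
On $B_jA_jF_j$ we have $\partial_2\phi=\gamma_j/s$ and $r|\partial_1\phi|\le C(r/s)^{1/2}\le Cb^3$. Hence $\phi(B_j)-\phi(A_j)=b^3\gamma_j/s+O(b^3)$. Combining these relations,
$$\pi_j-\pi_{j-1}=n^{-1/4}\gamma_j+O\big(b^2(1+\beta_{j-1}+\beta_j)\big),\qquad2\le j\le n-2. \tag{4.5}$$
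The Cauchy–Schwarz inequality gives $\sum_j\beta_j\le Cnb^{-3/2}$. So the remainders in (4.5) sum to $O(n^{-1/2})$.

Multiply (4.5) by $\varphi_j=\varphi(j/n)$ and sum over $j$. The left side becomes
$$\sum_jn(\varphi_{j+1}-2\varphi_j+\varphi_{j-1})\,\phi(O_j).$$
On the line $x_2=s+b^3$, the function $\phi$ is affine between consecutive points $O_j$. This trace converges in $L_2$, on compact subintervals of $(0,1)$, to $\phi_*(\cdot,0)$. The sum therefore tends to $c_*$, and
$$\sum_j|\gamma_j|\ge n^{1/4}\big(|c_*|-o(1)\big).$$
Take $\mathcal G=\mathcal G_n$ for one sufficiently large $n$. ∎

The mesh $\mathcal G$ is fixed from now on. Iterating it does not make the angles worse.

**Theorem 4.4.** *There are cell triangulations $\mathcal K_k$ of $K$, $k\ge0$, with angles bounded below independently of $k$, and insulated functions $W_k$ such that*
$$W_k(m_l)=1,\qquad W_k(m_r)=0,\qquad\|W_k\|_K\le C.$$
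*The base values of $W_k$ have modulus at most $C2^{-k}$. The constant $C$ is absolute.*

*Proof.* Let $\mathcal K_0$ split $K$ by the median to its base. Then $\phi_K(\frac12,0)\ne0$, because $x_2$ is not orthogonal in energy to the hat function at that point. By (4.4), suitable opposite base values define $W_0$.

Let $\mathcal K_{k+1}$ arise from $\mathcal G$ by giving each $K_j$ a scaled copy of $\mathcal K_k$. Only finitely many triangle shapes occur. Write $\phi^{(k)}$ for the minimizer on $\mathcal K_k$. On $K_j$, local minimality gives
$$\phi^{(k+1)}(x)=(\text{an affine function of }x_1)+\gamma_j\,\phi^{(k)}\big((x-F_j)/s\big).$$
By Lemma 4.3 there are numbers $\sigma_j$ with $|\sigma_j|\le\frac12$ and $\sum_j\sigma_j\gamma_j=1$.

Let $W^0$ equal $\sigma_jW_k((x-F_j)/s)$ on $K_j$ and vanish at all other midpoints. Let $W_{k+1}=W^0+\zeta$ be insulated, with $\zeta\in V^b(K)$. The maximal modulus of the base values is at least halved. Using (4.4) for $W_k$ and then for $W_{k+1}$, we obtain
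$$W_{k+1}(m_r)=0,\qquad W_{k+1}(m_l)=\sum_j\sigma_j\gamma_j=1.$$

Since $W^0$ is insulated on each $K_j$, we have $\|\zeta\|_h\le\|\nabla W^0\|_{K\setminus\bigcup K_j}\le C$. The discrete Friedrichs inequality [6] gives $\|\zeta\|_K\le C\|\zeta\|_h$, with a constant depending only on the minimum angle. Thus $\|W_{k+1}\|_K\le\frac12\|W_k\|_K+C$. ∎

We now place this cell inside a needle. Let $N$ have vertices $(\pm t,0)$ and $Q=(0,\ell)$, where $\varepsilon=t/\ell$ is small. Put $F=(\frac t2,0)$ and $B=(\frac t2,\frac t2)$. Give $K'=F+\frac t2K$ a scaled copy of $\mathcal K_k$, and join $Q$ to $F$ and to $B$. Besides $K'$, the needle then contains a left triangle, the middle triangle $FBQ$ and a right triangle. For small $\varepsilon$, all angles are at most $\pi-\varepsilon/3$.

**Lemma 4.5.** *There are absolute constants $\varepsilon_0$ and $C$ with the following property. For $\varepsilon\le\varepsilon_0$ and $a,q\in\mathbb R$, there is $Z\in V(N)$ such that*
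$$Z(m_r)=-Z(m_l)=a,\qquad a_{pw}(Z,v)=q\big(v(m_r)-v(m_l)\big)\quad\forall\,v\in V^b(N).$$
*Moreover $\|Z\|_N\le C\ell(|a|+|q|)$, and the base values of $Z$ have modulus at most $C\varepsilon^{-1}2^{-k}(|a|+|q|)$.*

*Proof.* Every $v\in V^b(N)$ satisfies
$$|v(m_r)-v(m_l)|=\frac1\ell\Big|\int_N\partial_1v\Big|\le\varepsilon^{1/2}\|v\|_h,\qquad\|v\|_N\le C\ell\|v\|_h. \tag{4.6}$$
For the second bound, use the Friedrichs inequality on $K'$. Integrating $\nabla v$ over $K'$ shows that $|v|\le C\|v\|_h$ at its two upper midpoints. Each of the other three triangles contains one of these points or a base midpoint, and has diameter at most $2\ell$.

Put $\lambda=t/(2\ell-t)$, and define $W^0\in V(N)$ as follows.

- On $K'$ it is the scaled copy of $W_k$.
- On the left triangle it is zero.
- On the middle triangle it is $(2\ell-4x_2)/(2\ell-t)$.
- On the right triangle it has midpoint values $-\lambda$ on the long edges and $0$ on the short edge.

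The middle triangle has area $t^2/8$. Hence $\|\nabla W^0\|_{N\setminus K'}\le C\varepsilon$ and $\|W^0\|_N\le Ct$.

Let $W=W^0+\zeta$ be insulated, with $\zeta\in V^b(N)$. Then $\|\zeta\|_h\le C\varepsilon$. By (4.6), for small $\varepsilon$,
$$\|W\|_N\le Ct,\qquad W(m_l)-W(m_r)=\lambda+O(\varepsilon^{3/2})\ge\varepsilon/4 .$$
The integral of $W$ over the base is zero, so (4.3) gives $W(m_l)=-W(m_r)$.

Next let $Z_0\in V^b(N)$ solve $a_{pw}(Z_0,v)=v(m_r)-v(m_l)$ for all $v\in V^b(N)$. By (4.6), $\|Z_0\|_N\le C\ell$ and $|Z_0(m_r)-Z_0(m_l)|\le\varepsilon$. The choice $v=x_2$ gives $Z_0(m_l)=-Z_0(m_r)$. The required function is
$$Z=qZ_0+\frac{a-qZ_0(m_r)}{W(m_r)}\,W.\qquad∎$$

### 4.3 The Triangulations

Let $\Omega=(0,1)^2$, and let $h$ and $\delta$ be smaller than a suitable absolute constant. Put $\ell=h/3$ and $\varepsilon_1=\max\{3\delta,h^{2/5}\}$. We choose:

- an even integer $L\in[1/\varepsilon_1,2/\varepsilon_1]$, and put $D=L\ell$;
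- a number $t\in[\varepsilon_1\ell,2\varepsilon_1\ell]$ such that $(1-2D)/(2t)$ is an integer, and put $\varepsilon=t/\ell$;
- an integer $k$ with $2^{-k}\le h^2$.

Then $1\le L\varepsilon\le4$ and $D\le Ch/\varepsilon\le Ch^{3/5}$.

A *column* is the rectangle $[-t,t]\times[0,D]$ with the vertices $(\pm t,j\ell)$ for even $j$ and $(0,j\ell)$ for odd $j$. It is triangulated as follows.

- At the bottom is the needle $N$ of Lemma 4.5.
- At the top is the triangle with vertices $(\pm t,D)$ and $(0,D-\ell)$.
- For $1\le j\le L-1$, each half of the column contains the triangle with vertices at the heights $(j-1)\ell$, $j\ell$ and $(j+1)\ell$. We call it the $j$-th flat triangle.

Partition $[0,1]$ with step $2\ell$ on $[0,D]\cup[1-D,1]$ and step $2t$ in between, and form the tensor product grid. Replace the strip $[D,1-D]\times[0,D]$ by a row of columns. Do the same, after rotation, along the other three sides. Cut each remaining rectangle by a diagonal.

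The result is a conforming triangulation
$$\mathcal T_{h,\delta}\in\mathbb T(h,\varepsilon/3)\subset\mathbb T(h,\delta).$$
On it we apply the preceding estimates with $\varepsilon/3$ in place of $\delta$, so that $R\le9D$. Put
$$\nu=\varepsilon^{3/2}h^{-1/2}\le C\big(\delta^{3/2}h^{-1/2}+h^{1/10}\big). \tag{4.7}$$

**Theorem 4.6.** *Let $\chi$ be smooth and compactly supported in an open side of the square. For small $h$, there is a discrete harmonic function $w=w^0+w^1$ on $\mathcal T_{h,\delta}$ such that $w^0$ is supported in $\{d\le D\}$ and*
$$\|w_\Gamma\|_{L_\infty(\Gamma)}\le C_\chi h,\qquad\|w^0\|\le C_\chi\nu,\qquad\|w^1-S\chi'\|\le C_\chi D^{1/2}.$$

*Proof.* We may assume that the side is $\{x_2=0\}$.

*Step 1: one column.* Define $\mu$ by $\tanh(\mu/2)=\varepsilon$, and put $q_j=\cosh(\mu(L-j+\frac12))$ for $1\le j\le L+1$. Then $1\le q_j\le C$, $|q_{j+1}-q_j|\le C\varepsilon$ and $q_{L+1}=q_L$. Moreover
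$$q_j-2q_{j+1}+q_{j+2}=\varepsilon^2(q_j+2q_{j+1}+q_{j+2}). \tag{4.8}$$
Outside $N$, let $U$ be the continuous piecewise affine function with the value $q_1+\dots+q_j$ at the vertices of height $j\ell$. On each flat triangle, let $W$ have gradient $\operatorname{curl}U$ and vanish at the midpoint of the vertical edge. On the top triangle put $W=q_Lx_1/\ell$, which also has gradient $\operatorname{curl}U$.

This function is odd in $x_1$. On the $j$-th flat triangle of the right half, its values at the upper and lower slanted midpoints are $(-1)^jc_j^+$ and $(-1)^jc_j^-$, where
$$c_j^\pm=\frac\varepsilon4(q_j+q_{j+1})\pm\frac1{4\varepsilon}(q_{j+1}-q_j).$$
On the top triangle, the value at the right slanted midpoint is $c_L^-$. Equation (4.8) says that $c_j^+=-c_{j+1}^-$, so $W$ is continuous at the midpoints. Also $|c_j^\pm|\le C$.

Inside $N$, define $W$ by Lemma 4.5 with $a=-c_1^-$ and $q=q_1$. Then $W$ vanishes at the lateral and top midpoints of the column, so it extends by zero to a CR function. It satisfies $\|W\|^2\le C(tD+\ell^2)\le C\ell^2$.

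Let $v$ be a CR function with zero base values. Integrate by parts outside $N$. The two upper sides of $N$ contribute $-q_1(v(m_r)-v(m_l))$, which cancels the contribution of $N$. This leaves
$$a_{pw}(W,v)=\sum_{j\text{ odd}}(q_j+q_{j+1})\big(v(t,j\ell)-v(-t,j\ell)\big). \tag{4.9}$$
Here and below, $j$ runs over the odd integers less than $L$.

*Step 2: superposition.* Let $\xi_i$ be the $x_1$-coordinates of the centres of the columns, and let $W^{(i)}$ be the translates of $W$. Put
$$M=\sum_j(q_j+q_{j+1})\,j\ell,\qquad w^0=\frac1M\sum_i\chi(\xi_i)W^{(i)}.$$
The number $M$ is comparable to $\ell/\varepsilon^2$, and hence to $D^2/\ell$. From now on constants may depend on $\chi$. We obtain
$$\|w^0\|\le CM^{-1}t^{-1/2}\ell\le C\nu,\qquad\|w^0_\Gamma\|_{L_\infty(\Gamma)}\le CM^{-1}\varepsilon^{-1}2^{-k}\le Ch.$$
For small $h$, $\chi$ vanishes on the first and last columns. Summation by parts in (4.9) gives $a_{pw}(w^0,v)=-\Lambda(v)$ for $v\in V_h^0$, where
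$$\Lambda(v)=\frac1M\sum_i\big(\chi(\xi_{i+1})-\chi(\xi_i)\big)\sum_j(q_j+q_{j+1})\,v(\xi_i+t,j\ell).$$
Let $w^1\in V_h^0$ solve $a_{pw}(w^1,v)=\Lambda(v)$ for all $v\in V_h^0$. Then $w^0+w^1$ is discrete harmonic.

*Step 3: the energy of $w^1$.* Let $\Sigma=(0,1)\times(0,D)$. Each midpoint in $\Lambda$ belongs to a flat triangle of area $t\ell$. Hence
$$|\Lambda(v)|\le CD^{-2}\|v\|_{L_1(\Sigma)}\le CD^{-3/2}\|v\|_\Sigma .$$
For $v\in V_h^0$, put $z=G(v\mathbf 1_\Sigma)$. From $\|z\|_\Sigma\le D\|\nabla z\|$ we get $\|\nabla z\|\le D\|v\|_\Sigma$. Then (3.1) and Lemma 3.1 yield $\|v\|_\Sigma\le CD\|v\|_h$. Therefore $\|w^1\|_h\le CD^{-1/2}$.

*Step 4: identification of $w^1$.* Let $\psi\in L_2(\Omega)$ and $z=G\psi$. By (3.1), Lemma 3.1 and Step 3,
$$(\psi,w^1)=\Lambda(I_{CR}z)+O(D^{1/2}\|\psi\|).$$
The value $I_{CR}z(\xi_i+t,j\ell)$ is the mean of $z$ over a vertical edge, and $z(\cdot,0)=0$. Hence
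$$\Lambda(I_{CR}z)=\sum_i\big(\chi(\xi_{i+1})-\chi(\xi_i)\big)\Phi(\xi_i+t),\qquad\Phi(x_1)=\int_0^D\varrho(x_2)\,\partial_2z(x_1,x_2)\,dx_2,$$
with a weight $0\le\varrho\le C/D$ that is independent of $z$. The definition of $M$ gives $\int_0^D\varrho=1$. Consequently
$$\|\Phi-\partial_2z(\cdot,0)\|_{(0,1)}\le D^{1/2}\|\nabla^2z\|,\qquad\|\Phi'\|_{(0,1)}\le CD^{-1/2}\|\nabla^2z\|.$$
Replacing the sum by $\int_0^1\chi'\Phi$ costs at most $Ct\|\Phi'\|_{(0,1)}$, and $t\le D$. Thus
$$(\psi,w^1)=\int_0^1\chi'\,\partial_2z(\cdot,0)\,dx_1+O(D^{1/2}\|\psi\|).$$
By (2.1), the integral equals $(\psi,S\chi')$. ∎

## 5 Error Estimates for the Optimal Control and State

Put $E_h=\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|$.

**Theorem 5.1.** *Let $\Omega$ be a convex polygon, and let $\mathcal T_h\in\mathbb T(h,\delta)$.*

*(a) For every $y_d\in L_2(\Omega)$, we have $E_h\to0$ whenever $h/\delta^3\to0$.*

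*(b) If $y_d\in H^1(\Omega)$ and all angles of $\Omega$ are smaller than $2\pi/3$, then*
$$E_h\le C\min\{1,h^{1/2}\delta^{-3/2}\}.$$

*Proof.* Let $v_h=P_0\bar u-\bar u_h$ and $w=S_hv_h=y_h^*-\bar y_h$. Taking $u_h=P_0\bar u$ in (3.2) gives
$$\|w\|^2+\alpha\|v_h\|_\Gamma^2\le(y_h^*-y_d,w)+\alpha\langle\bar u,v_h\rangle. \tag{5.1}$$
By (3.1) with $z=p$, the right side equals
$$(y_h^*-\bar y,w)+\langle\alpha\bar u-\partial_np,v_h\rangle-\mathcal C(p,w).$$
The first term is at most $CR\|w\|$ by (3.4). By (2.2), the second is at most
$$\langle\alpha\bar u-\partial_np,P_0\bar u-\bar u\rangle\le Ch,$$
because $\bar u$ and $\partial_np$ lie in $H^{1/2}(\Gamma)$.

For the third term, take any $z\in X$. Identity (3.1) gives
$$|\mathcal C(p-z,w)|\le C\|p-z\|_{H^2(\Omega)}\big(\|w\|+\|v_h\|_\Gamma\big),$$
and (4.2) bounds $\mathcal C(z,w)$. Young's inequality and the triangle inequality yield
$$E_h\le C\Big(h^{1/2}+R+\|p-z\|_{H^2(\Omega)}+\delta^{-1}\big\|\min\{1,R/d\}\nabla^2z\big\|\Big).$$
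If $z$ satisfies (2.3), summation over dyadic strips bounds the last norm by $C_zR^{1/2}$. Hence
$$E_h\le C\|p-z\|_{H^2(\Omega)}+C_z\,h^{1/2}\delta^{-3/2}.$$
Both assertions follow from Lemma 2.1 and the boundedness of $E_h$. ∎

The meshes in the next theorem do not depend on $y_d$, $\alpha$, $u_a$ or $u_b$.

**Theorem 5.2.** *Let $\Omega$ be the unit square. Use the triangulations $\mathcal T_{h,\delta}\in\mathbb T(h,\delta)$ of Section 4.3, whose circumradii are $O(h^{3/5})$.*

*(a) If $y_d\in H^1(\Omega)$ and $\bar u\ne0$, then for all sufficiently small $h$ and $\delta$,*
$$\|\bar y-\bar y_h\|\ge c\min\{1,h^{1/2}\delta^{-3/2}\}.$$

*(b) Let $h\to0$ with $\delta^3=O(h)$. If $y_d\in L_2(\Omega)$ and $\bar u\ne0$, then $\liminf\|\bar y-\bar y_h\|>0$. If also $u_a<\bar u<u_b$ almost everywhere, then $\liminf\|\bar u-\bar u_h\|_\Gamma>0$.*

*(c) Let $h\to0$ with $\delta^3=o(h)$. Then, for every $y_d\in L_2(\Omega)$,*
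$$\bar u_h\to0\ \text{ in }L_2(\Gamma),\qquad\bar y_h\to\Pi y_d\ \text{ in }L_2(\Omega).$$

*Proof.* *The state error in (a) and (b).* Choose $\chi$ by Lemma 2.2(a), and take $w$ from Theorem 4.6. For a small fixed $c$, both controls $\pm ch^{-1}w_\Gamma$ are admissible. Insert them in (3.2). Since $\bar y_h$ and $\bar u_h$ are bounded, we obtain $|(\bar y_h-y_d,w)|\le Ch$. Therefore
$$|(\bar y-\bar y_h,w)|\ge|(f,S\chi')|-C\big(\nu\|f\|_{\{d\le D\}}+D^{1/2}+h\big).$$
In case (a), $f\in H^1(\Omega)$, so $\nu\|f\|_{\{d\le D\}}\le C\nu D^{1/2}\le C\varepsilon$. In case (b), $\nu$ is bounded and $\|f\|_{\{d\le D\}}\to0$. In both cases the right side is eventually at least $\frac12|(f,S\chi')|$.

Since $\|w\|\le C(1+\nu)$, we conclude that $\|\bar y-\bar y_h\|\ge c/(1+\nu)$. The claims on the state follow from (4.7).

*Weak limits are harmonic.* For $z\in C_c^\infty(\Omega)$, (3.1) and (4.2) give
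$$|(\Delta z,\bar y_h)|\le C_z\,\varepsilon^{-1}D\le C_z\,h^{1/5}.$$
Hence every weak limit point of $\bar y_h$ as $h\to0$ lies in $\mathcal H$.

*The control error in (b).* Suppose that $\bar u_h\to\bar u$ along a subsequence. We may also assume that $\bar y_h\rightharpoonup y_\infty\in\mathcal H$.

Let $\Gamma_h'$ be the union of the base edges of the left triangles of all needles. Its indicator function tends weakly-$*$ to $3/4$ in $L_\infty(\Gamma)$. If $u_h\in U_h$ is supported in $\Gamma_h'$, its lifting with zero interior midpoint values has energy $2\ell^{-1}\|u_h\|_\Gamma^2$. Thus (3.3) gives
$$\|Su_h-S_hu_h\|\le CD\ell^{-1/2}\|u_h\|_\Gamma\le Ch^{1/10}\|u_h\|_\Gamma. \tag{5.2}$$

Inequality (3.2) means that $\bar u_h=P_{[u_a,u_b]}(g_h/\alpha)$, where $g_h\in U_h$ is defined by $\langle g_h,u_h\rangle=-(\bar y_h-y_d,S_hu_h)$. By (2.1) and (5.2),
$$\|g_h-P_0\partial_nG(\bar y_h-y_d)\|_{\Gamma_h'}\to0.$$
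By compactness, $\partial_nG(\bar y_h-y_d)$ converges in $L_2(\Gamma)$ to $g_\infty=\partial_nG(y_\infty-y_d)$. So $\|\bar u-P_{[u_a,u_b]}(g_\infty/\alpha)\|_{\Gamma_h'}\to0$. The weak-$*$ limit of the indicator function now gives $\bar u=P_{[u_a,u_b]}(g_\infty/\alpha)$ on $\Gamma$.

The bounds are inactive, so $g_\infty=\alpha\bar u=\partial_np$. Lemma 2.2(b) gives $y_\infty=\bar y$. The right side of (5.1) then tends to zero, and therefore $\bar y_h\to\bar y$ strongly. This contradicts the lower bound for the state.

*Part (c).* Here $\nu\to0$. By Theorem 4.6 and linearity, every element of $S\mathcal D$ is a strong limit of discrete states whose controls tend to zero uniformly. These controls are eventually admissible. Lemma 2.2(c) therefore gives
$$\limsup\big(\|\bar y_h-y_d\|^2+\alpha\|\bar u_h\|_\Gamma^2\big)\le\|\Pi y_d-y_d\|^2 .$$
Every weak limit point of $\bar y_h$ lies in $\mathcal H$, and $\Pi y_d$ is the unique point of $\mathcal H$ nearest to $y_d$. By weak lower semicontinuity, $\bar y_h\rightharpoonup\Pi y_d$, $\|\bar y_h-y_d\|\to\|\Pi y_d-y_d\|$ and $\bar u_h\to0$. The first two statements give strong convergence of the states. ∎

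**Corollary 5.3.** *Let $\Omega$ be the unit square, let $h_m\to0$, and let $\delta_m\in(0,1]$. The discrete optimal controls converge to $\bar u$ in $L_2(\Gamma)$, for every $y_d\in L_2(\Omega)$ and every choice of meshes in $\mathbb T(h_m,\delta_m)$, if and only if*
$$h_m/\delta_m^3\to0.$$

*Proof.* Sufficiency is Theorem 5.1(a). If the condition fails, then $\delta_m^3=O(h_m)$ along a subsequence. Let $y_d$ be a small positive constant.

Then $\bar u\ne0$, since $\bar u=0$ would give $\int_\Gamma\partial_np=y_d>0$, contrary to the projection formula. Also $\|f\|\le y_d$, and $f$ is uniformly bounded by the maximum principle. So $\|f\|_{L_4(\Omega)}$ is small. The $W^{2,4}$ estimate on the square makes $\|\partial_np\|_{L_\infty(\Gamma)}$ small, and the bounds are inactive. Theorem 5.2(b) applies. ∎

**Remark 5.4.** These lower bounds are worst-case statements over $\mathbb T(h,\delta)$. They do not exclude convergence on particular families with flatter triangles. In the range $h=o(\delta^3)$, the matching lower bound is proved for the state, and hence for $E_h$. We do not claim it for the control alone.
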